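\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathbb E}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{Convergence of Randomized Fast Subspace Descent Methods\\ from One Sum of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the convergence theorems of Chen, Hu, and Wu for the randomized fast subspace descent (RFASD) method. The error is split over the subspaces, and the squared distance between the search directions and a multiple of these pieces is expanded. Each of the three resulting terms is bounded by one of the three assumptions. One choice of the multiple gives the linear rate for strongly convex functions, and another gives the sublinear rate for convex functions, both with the original constants. The proof uses no dual norm, Polyak--{\L}ojasiewicz inequality, additive Schwarz lemma, or Jensen inequality. A one-dimensional example shows that the original Lipschitz assumption needs a correction when the local inner products are arbitrary, and the sharp correction is supplied.
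\end{abstract}

\section{Introduction}
We study the unconstrained problem
\begin{equation}\label{eq:min}
\min_{x\in\V} f(x),
\end{equation}
for a smooth convex function $f$ on $\V=\mathbb R^N$. Distances are measured in the norm $\|\cdot\|_A$ of a preconditioner $A$. Given subspaces $\V_1,\dots,\V_J$ which span $\V$ and may overlap, the randomized fast subspace descent (RFASD) method draws one subspace per iteration and takes a preconditioned gradient step in it.

In~\cite{Nesterov2012}, Nesterov analyzed the case of disjoint coordinate blocks. He bounded the expected decrease of $f$ from below by a dual norm of the gradient, and then bounded that norm from below by the optimality gap. Overlapping subspaces, familiar from subspace correction theory~\cite{Xu1992}, were combined with random sampling in~\cite{GriebelOswald,HuXuZikatanov} for quadratic functions and in~\cite{FrongilloReid} for smooth convex functions. In~\cite{CHW}, Chen, Hu, and Wu introduced RFASD as a randomized form of the method in~\cite{ChenHuWise}. For $d_k=\E[f(x^k)]-\min f$, their main result~\cite[Theorems 3.4 and 3.6]{CHW} consists of the estimates
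\begin{equation}\label{eq:rates}
d_{k+1}\le\Big(1-\frac{\mu_A}{J\bar L_AC_A}\Big)d_k
\qquad\text{and}\qquad
d_k\le\frac{d_0}{1+d_0k/(2R_0^2J\bar L_AC_A)}
\end{equation}
in the strongly convex and convex cases, respectively. Here $\mu_A$ is the convexity constant, $\bar L_A$ the mean local Lipschitz constant, $C_A$ the stability constant of the decomposition, and $R_0$ the radius of the initial level set. Their proof follows Nesterov's route and rests on four lemmas.

Two later theories contain methods of this type. In~\cite{JPX}, Jiang, Park, and Xu treated composite problems on Banach spaces. They bound the expected decrease through the optimal value of an auxiliary additive Schwarz problem~\cite{Park2020}, and estimate this value along the segment from $x^k$ to a minimizer. This is the closest argument to ours that we know. In~\cite{YJLY}, Yang, Jiang, Liu, and Yue placed RFASD in an abstract class of algorithms, whose rates follow from a decrease condition and an error bound on a residual such as the gradient norm.

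The purpose of this paper is to prove~\eqref{eq:rates} without either intermediate quantity, the gradient norm or the auxiliary optimal value. Let $s_i\in\V_i$ be the search directions at $x^k$, and let $x^*-x^k=\sum_i v_i$ be a stable splitting of the error. The proof consists of expanding
\begin{equation}\label{eq:square}
\sum_{i=1}^J\|s_i-\tau v_i\|_{A_i}^2\ge0 .
\end{equation}
Smoothness bounds the constant term, convexity bounds the coefficient of $\tau$, and stability bounds the coefficient of $\tau^2$. The two rates correspond to two values of $\tau$.

The devices involved have earlier sources. Splitting the error is standard in subspace correction; see Tai and Xu~\cite{TaiXu}. A free multiple of $x^*-x^k$ serves as a comparison step in~\cite{Nesterov2013,RichtarikTakac,Park2020,JPX}. Shalev-Shwartz and Zhang~\cite{SDCA} fix such a parameter after taking expectations. Proofs by a sum of assumptions and squares are typical of performance estimation; see, e.g.,~\cite{TaylorBach}. Our contribution is the reduction of the analysis to~\eqref{eq:square}. The rates themselves are those of~\cite{CHW}.

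One hypothesis needs care. For arbitrary local inner products, the Lipschitz condition printed in~\cite{CHW} does not imply the quadratic upper bound used in the proof there, and both estimates in~\eqref{eq:rates} can fail. We prove them under that upper bound, which follows from the printed condition for the Galerkin inner products used in the examples of~\cite{CHW}. We also show what the printed condition yields in general.

Section~\ref{sec:method} fixes the assumptions and recalls the algorithm. Section~\ref{sec:analysis} contains the proof and compares it with the earlier ones. Section~\ref{sec:examples} treats the case of equality and the Lipschitz condition, and Section~\ref{sec:conclusions} concludes.

\section{Fast Subspace Descent Methods}\label{sec:method}
This section collects the setting and the method, mostly in the notation of~\cite{CHW}.

\subsection{Problem Setting}
Let $f:\V\to\mathbb R$ be continuously differentiable, let $A$ be symmetric positive definite, and put $\|v\|_A^2=\langle Av,v\rangle$. Let
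\[
\V=\V_1+\dots+\V_J,
\]
where each subspace $\V_i$ carries its own inner product $(\cdot,\cdot)_{A_i}$. We impose two conditions on $f$.
\begin{itemize}
\item (LCi$'$) For each $i$ there is $L_{A,i}>0$ with
\[
\langle\nabla f(x+v)-\nabla f(x),v\rangle\le L_{A,i}\|v\|_{A_i}^2\qquad\forall\,x\in\V,\ v\in\V_i .
\]
\item (SC) There is $\mu_A\ge0$ with
\[
\langle\nabla f(x+v)-\nabla f(x),v\rangle\ge \mu_A\|v\|_{A}^2\qquad\forall\,x,v\in\V .
\]
\end{itemize}
Replacing $v$ by $tv$, dividing by $t$, and integrating over $0<t\le1$ gives the usual forms
\begin{align}
f(x+v)&\le f(x)+\langle\nabla f(x),v\rangle+\tfrac12L_{A,i}\|v\|_{A_i}^2,&&v\in\V_i,\label{eq:upper}\\
f(x+v)&\ge f(x)+\langle\nabla f(x),v\rangle+\tfrac12\mu_A\|v\|_{A}^2,&&v\in\V.\label{eq:lower}
\end{align}
Throughout, $x^*$ is a fixed minimizer and $f^*=f(x^*)$. For $\mu_A>0$ a minimizer exists because $f$ is coercive by~\eqref{eq:lower}. For $\mu_A=0$ its existence is part of assumption (BL) below.

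\begin{remark}\label{rem:LC}
The condition printed in~\cite{CHW} is
\begin{equation}\tag{LCi}
\|\nabla f(x+v)-\nabla f(x)\|_{A^{-1}}\le L_{A,i}\|v\|_{A_i}\qquad\forall\,x\in\V,\ v\in\V_i .
\end{equation}
It implies (LCi$'$) with the same constants whenever $\|v\|_A\le\|v\|_{A_i}$ on $\V_i$, in particular for the Galerkin choice $\|v\|_{A_i}=\|v\|_A$. For every choice of $A_i$, (LCi$'$) is equivalent to~\eqref{eq:upper}: for the converse, add~\eqref{eq:upper} at $(x,v)$ and at $(x+v,-v)$. The proof of~\cite[Lemma 3.2]{CHW} begins by invoking~\eqref{eq:upper}, so we assume no more than is used there. The remaining cases of (LCi) are treated in Section~\ref{sec:scaling}.
\end{remark}

\subsection{Randomized Fast Subspace Descent Methods}
Put $\bar L_A=\frac1J\sum_{i=1}^JL_{A,i}$. The search direction $s_i=s_i(x)\in\V_i$ is the solution of
\begin{equation}\label{eq:local}
(s_i,v)_{A_i}=-\langle\nabla f(x),v\rangle\qquad\forall\,v\in\V_i .
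\end{equation}
In matrix notation, $s_i=-I_iA_i^{-1}I_i^{\intercal}\nabla f(x)$, where $I_i$ is the inclusion of $\V_i$ in $\V$.

\begin{algorithm}[RFASD~\cite{CHW}]\label{alg}
Given $x^0\in\V$, repeat for $k=0,1,\dots$:
\begin{enumerate}
\item Independently of the past, draw $i_k=i$ with probability $p_i=L_{A,i}/(J\bar L_A)$.
\item Set $x^{k+1}=x^k+s_{i_k}(x^k)/L_{A,i_k}$.
\end{enumerate}
\end{algorithm}

Each $x^k$ takes finitely many values, so all expectations below are finite sums.

\section{Convergence Analysis}\label{sec:analysis}
We recall the stability constant, prove one decay inequality with a free parameter, and read off the two rates. We write
\[
d_k=\E[f(x^k)]-f^*,\qquad e_k=\E\big[\|x^k-x^*\|_A^2\big].
\]

\subsection{Stable decomposition}
Let $C_A>0$ be any constant with the following property.
\begin{itemize}
\item (SD) Every $v\in\V$ has a splitting $v=\sum_{i=1}^Jv_i$ with $v_i\in\V_i$ and
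\[
\sum_{i=1}^J\|v_i\|_{A_i}^2\le C_A\|v\|_A^2 .
\]
\end{itemize}
Such a constant exists, since the summation map is onto and so has a linear right inverse. We need only this definition.

\subsection{Sufficient decay}
All three assumptions enter in the next lemma, each of them once.

\begin{lemma}\label{lem:decay}
Assume {\rm(LCi$'$)}, {\rm(SC)} with $\mu_A\ge0$, and {\rm(SD)}. Then $f(x^{k+1})\le f(x^k)$ along every run of Algorithm~\ref{alg}, and for all $k\ge0$ and $\tau\ge0$,
\begin{equation}\label{eq:decay}
2J\bar L_A\,(d_k-d_{k+1})\ge2\tau d_k+\tau(\mu_A-C_A\tau)\,e_k .
\end{equation}
\end{lemma}

\begin{proof}
Condition on $x^k=x$. By~\eqref{eq:local}, $\langle\nabla f(x),s_i\rangle=-\|s_i\|_{A_i}^2$. Hence~\eqref{eq:upper} with $v=s_i/L_{A,i}$ reads
\begin{equation}\label{eq:step}
\|s_i\|_{A_i}^2\le2L_{A,i}\big(f(x)-f(x+s_i/L_{A,i})\big),
\end{equation}
which gives the first claim. Split $x^*-x=\sum_iv_i$ as in (SD). Then
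\begin{align*}
0\le\sum_{i=1}^J\|s_i-\tau v_i\|_{A_i}^2
&=\sum_{i=1}^J\|s_i\|_{A_i}^2+2\tau\langle\nabla f(x),x^*-x\rangle+\tau^2\sum_{i=1}^J\|v_i\|_{A_i}^2
&&\text{by \eqref{eq:local}}\\
&\le2J\bar L_A\big(f(x)-\E[f(x^{k+1})\mid x^k=x]\big)
&&\text{by \eqref{eq:step}}\\
&\qquad-2\tau\big(f(x)-f^*\big)-\tau\mu_A\|x-x^*\|_A^2
&&\text{by \eqref{eq:lower}}\\
&\qquad+\tau^2C_A\|x-x^*\|_A^2
&&\text{by (SD)},
\end{align*}
where the second line uses $L_{A,i}=J\bar L_Ap_i$. Averaging over $x^k$ gives~\eqref{eq:decay}.
\end{proof}

\subsection{Linear convergence for strongly convex functions}
When $\mu_A>0$, a positive value of $\tau$ removes $e_k$ from~\eqref{eq:decay}.

\begin{theorem}[cf.~{\cite[Theorem 3.4]{CHW}}]\label{thm:linear}
Assume {\rm(LCi$'$)}, {\rm(SC)} with $\mu_A>0$, and {\rm(SD)}. Then the iterates of Algorithm~\ref{alg} satisfy, for all $k\ge0$,
\[
\E[f(x^{k+1})]-f^*\le\Big(1-\frac{\mu_A}{J\bar L_AC_A}\Big)\big(\E[f(x^k)]-f^*\big).
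\]
\end{theorem}

\begin{proof}
Take $\tau=\mu_A/C_A$ in~\eqref{eq:decay}.
\end{proof}

\subsection{Sublinear convergence for convex functions}
When $\mu_A=0$, the term $e_k$ is controlled by the level set assumption of~\cite{CHW}.
\begin{itemize}
\item (BL) The minimum of $f$ is attained, and there is $R_0>0$ such that $\|x-x^*\|_A\le R_0$ for every minimizer $x^*$ and every $x$ with $f(x)\le f(x^0)$.
\end{itemize}

\begin{theorem}[cf.~{\cite[Theorem 3.6]{CHW}}]\label{thm:sublinear}
Assume {\rm(LCi$'$)}, {\rm(SC)} with $\mu_A=0$, {\rm(SD)}, and {\rm(BL)}, and put $c=1/(2R_0^2J\bar L_AC_A)$. Then the iterates of Algorithm~\ref{alg} satisfy, for all $k\ge1$,
\[
\E[f(x^k)]-f^*\le\frac{d_0}{1+d_0\,c\,k}\le\frac{2R_0^2J\bar L_AC_A}{k}.
\]
\end{theorem}

\begin{proof}
Since $f(x^j)\le f(x^0)$, we have $e_j\le R_0^2$. Thus~\eqref{eq:decay} at step $j$ with $\tau=d_j/(C_AR_0^2)$ gives
\[
d_j-d_{j+1}\ge c\,d_j^2\ge c\,d_jd_{j+1}.
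\]
If $d_k=0$ the claim is clear. Otherwise $d_0\ge\dots\ge d_k>0$. Dividing by $d_jd_{j+1}$ and summing over $j<k$, as in~\cite{Nesterov2012}, gives $1/d_k\ge1/d_0+ck$.
\end{proof}

\begin{remark}
The proofs use~\eqref{eq:lower} and (SD) only for $v=x^*-x^k$, and (BL) only through the mean-square bound $e_j\le R_0^2$ for one minimizer. They apply unchanged to closed subspaces of a Hilbert space with equivalent local inner products, provided (SD) holds and a minimizer exists.
\end{remark}

\subsection{Comparison with earlier proofs}
Every proof needs a local descent estimate such as~\eqref{eq:step}, and those compared here all finish the convex case with a scalar recursion. Table~\ref{tab} lists what lies in between.

\begin{table}[htb]
\centering\small
\caption{Steps between the local descent estimate and the recursion for $d_k$.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.3}
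\begin{tabular}{@{}P{2.3cm}P{4.1cm}P{4.7cm}P{2.8cm}@{}}
\toprule
&Chen, Hu, and Wu~\cite{CHW}&Jiang, Park, and Xu~\cite{JPX}&This paper\\
\midrule
Intermediate quantity&$\|\nabla f(x^k)\|_{A^{-1}}$&Value of a nested minimization problem&None\\
Use of (SD)&Dual stability estimate (Lemmas 3.1, 3.2)&Additive Schwarz lemma and restriction to a segment (Lemma 2.5, Theorem 2.6, Lemma 3.3)&Expand~\eqref{eq:square}\\
Strongly convex case&Polyak--{\L}ojasiewicz inequality (Lemma 3.3, quoted)&Minimization over the segment (Theorem 3.12)&$\tau=\mu_A/C_A$\\
Convex case&Second gap bound (Lemma 3.5) and Jensen's inequality&Minimization over the segment in two cases and Jensen's inequality (Theorem 3.5)&$\tau=d_k/(C_AR_0^2)$\\
\bottomrule
\end{tabular}
\end{table}

The saving has two causes. First, the gradient route dualizes (SD) to reach $\|\nabla f\|_{A^{-1}}$, and then dualizes convexity to return to the gap. Both assumptions are already statements about the vector $x^*-x^k$, so they can be combined directly. Second, inequality~\eqref{eq:decay} is linear in the gap and in the squared error. It can therefore be averaged before $\tau$ is chosen, and Jensen's inequality is not needed.

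The argument of~\cite{JPX} also works with $x^*-x^k$, and part of its length pays for a much more general setting. For quadratic local problems, the optimality of a local step amounts to the nonnegativity of a square, so the two arguments are related. Starting from the square makes it unnecessary to introduce the local and global minimization problems, to identify their values, or to optimize for each realization of $x^k$.

\section{Examples}\label{sec:examples}
The proof is complete without this section. The first example shows that~\eqref{eq:square} gives nothing away, and the second explains the form of the smoothness assumption.

\subsection{The case of equality}
The next example uses the classical spectral description of $C_A$; cf.~\cite{Xu1992,GriebelOswald}.

\begin{example}
Let $f(x)=\frac12\|x\|_A^2$, and take any space decomposition with the Galerkin inner products. Then $L_{A,i}=\mu_A=1$ and $s_i=-P_ix$, where $P_i$ is the $A$-orthogonal projection onto $\V_i$. Let $\lambda>0$ be the least eigenvalue of $T=\sum_iP_i$. The splitting $v_i=P_iT^{-1}v$ satisfies
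\[
\sum_{i=1}^J\|v_i\|_A^2=\langle AT^{-1}v,v\rangle\le\lambda^{-1}\|v\|_A^2,
\]
so we may take $C_A=1/\lambda$. If $Tx^0=\lambda x^0$, then the pieces of $v=-x^0$ satisfy $s_i=\lambda v_i$. Thus~\eqref{eq:square} vanishes at $\tau=\lambda=\mu_A/C_A$. The three bounds in the proof of Lemma~\ref{lem:decay} are equalities as well, and $d_1=(1-\lambda/J)d_0$. The one-step factor in Theorem~\ref{thm:linear} is therefore attained for every decomposition.
\end{example}

\subsection{Arbitrary local inner products}\label{sec:scaling}
We return to the printed condition (LCi). Let $\omega>0$ be the least constant such that $\|v\|_A\le\omega\|v\|_{A_i}$ for all $i$ and all $v\in\V_i$.

\begin{proposition}\label{prop:omega}
Assume {\rm(LCi)} in place of {\rm(LCi$'$)}, and let $\omega<2$. Then Theorems~\ref{thm:linear} and~\ref{thm:sublinear} hold for the same algorithm, with $\bar L_A$ replaced by $\bar L_A/(2-\omega)$ in the estimates. In particular, they hold as stated if $\omega\le1$.
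\end{proposition}

\begin{proof}
For $v\in\V_i$, (LCi) gives
\[
\langle\nabla f(x+v)-\nabla f(x),v\rangle\le L_{A,i}\|v\|_{A_i}\|v\|_A\le\omega L_{A,i}\|v\|_{A_i}^2 .
\]
So~\eqref{eq:upper} holds with constant $\omega L_{A,i}$. Taking $v=s_i/L_{A,i}$ yields~\eqref{eq:step} with its right-hand side divided by $2-\omega$. Smoothness is used nowhere else.
\end{proof}

\begin{example}
Let $N=J=1$, $f(x)=x^2/2$, $A=1$, $A_1=\omega^{-2}$, and $x^0\ne0$. Then (LCi), (SC), (SD), and (BL) hold with $L_{A,1}=\omega$, $\mu_A=1$, $C_A=\omega^{-2}$, and $R_0=|x^0|$. The iteration is $x^{k+1}=(1-\omega)x^k$, so
\[
d_{k+1}=(1-\omega)^2d_k=\Big(1-\frac{(2-\omega)\mu_A}{J\bar L_AC_A}\Big)d_k .
\]
The linear factor in Proposition~\ref{prop:omega} is thus exact for every $\omega\in(0,2)$. The uncorrected factor in~\eqref{eq:rates} equals $1-\omega$, and it fails for every $\omega>1$. For $\omega\ge2$ the gap does not tend to zero, so the sublinear estimate fails too. Hence (LCi) alone cannot give~\eqref{eq:rates} for arbitrary $A_i$.
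\end{example}

\section{Conclusions and Future Work}\label{sec:conclusions}
Both convergence rates of RFASD follow, with their original constants, from the expansion of one sum of squares and two choices of a scalar. The same computation gives the sharp dependence of the linear rate on the scaling of the local inner products.

The argument relies on all the directions $s_i$ being evaluated at one point and on the index being independent of the past. It therefore does not cover sampling without replacement, which performed best in the experiments of~\cite{CHW}. We do not know whether a comparably short proof exists for that variant.

\end{document}
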